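# Undecidability of termination of a full-Newton step interior point algorithm over an interval of update parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zaoui, Benterki and Khelladi proved that the full-Newton step algorithm with the Darvay–Takács direction is polynomial for convex quadratic programming when the update parameter is $\vartheta=1/(12\sqrt n)$. Their experiments use much larger values. We study what can be guaranteed for such values in exact arithmetic. Given a rational linear program, a well-centered starting point and a rational interval $I\subset(0.9,1)$, it is undecidable whether the algorithm stops for every real $\vartheta\in I$. When the number of iterations is bounded on $I$, no computable function of the input bounds it. Moreover, for every $\vartheta$ and every $n\ge 1+10^4/\vartheta^2$, there is a strongly convex problem with real data on which all full steps from an exactly centered point are strictly feasible, while the duality gap tends to infinity.

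**Subject Classification:** *90C20, 90C51, 03D35.*

**Keywords:** *Convex quadratic programming, Full-Newton step, Algebraic equivalent transformation, Undecidability.*

## 1. Introduction

Darvay [6] obtained new search directions for interior-point methods (IPMs) by transforming the centering equation before linearizing it. Darvay and Takács [7] introduced a second transformation of this kind. Zaoui, Benterki and Khelladi [15] carried it over to convex quadratic programming (CQP) and proved an $O(\sqrt n\log(n/\varepsilon))$ iteration bound for $\vartheta=1/(12\sqrt n)$. Their best numerical results use $\vartheta=0.9$.

Two improvements of their theorem suggest themselves. One could try to prove convergence for large $\vartheta$ whenever the steps remain well defined. Failing that, one could look for a test that recognizes the instances and ranges of $\vartheta$ for which the algorithm stops. We show that both are impossible.

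Earlier negative results on IPMs include iteration lower bounds [2, 8], failure of affine scaling for a particular step size [12], and chaotic behavior [5]. Closer to our subject, predicting the path of the simplex method is NP-hard [9] and PSPACE-complete [1, 10] for suitable pivot rules. Sharma [14] showed that tuning a constant step size of gradient descent is NP-hard for piecewise quadratic, possibly discontinuous, objectives. These hardness results concern decidable problems. We know of no earlier undecidability result for the termination of an IPM on linear programs.

Our proof uses two features of the direction in [7, 15]. It has a pole, near which one coordinate can make an arbitrarily large jump. Far above the pole, it does almost no centering, so the remaining coordinates keep a record of the past. On a simplex with redundant constraints, a run that keeps returning close to the pole moves from vertex to vertex. The dual variables of the redundant constraints choose the next vertex, and we make them execute a counter machine.

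Section 2 recalls the algorithm. Section 3 turns a machine into a linear program. Section 4 analyzes the runs and proves undecidability. Section 5 gives a short, independent example of divergence, and Section 6 concludes.

## 2. The problem statement

Consider
$$\min\ \tfrac12x^TGx+r^Tx,\qquad Mx=b,\quad x\in\mathbb R^n_+,\tag{CQP}$$
where $G$ is symmetric positive semidefinite and $M$ has full row rank (possibly with no rows). The dual slack is $w=r+Gx-M^T\lambda$, and $e$ is the all-one vector.

All our starting points satisfy $(x^0)^Tw^0=n$, so the barrier parameters are $\eta_k=(1-\vartheta)^k$. The algorithm of [15, Figure 1] first reduces $\eta$ and then takes the full step given by $d_v=(v-v^3)/(2v^2-e)$. Put $u_i^k=x_i^kw_i^k/\eta_{k+1}$. The next iterate is the unique solution of the primal and dual linear equations together with
$$\frac{x_i^{k+1}}{x_i^k}+\frac{w_i^{k+1}}{w_i^k}=S(u_i^k),\qquad S(u)=\frac32+\frac1{2(2u-1)}.\tag{1}$$
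We call the two fractions on the left the *primal ratio* and the *dual ratio*.

An iterate is *admissible* if $x^k,w^k>0$ and $u^k>e/2$, which is the domain of the direction. It is *critical* if, in addition, some $u_i^k<1$. A run *breaks down* at an inadmissible iterate, and *terminates* at an admissible iterate with $(x^k)^Tw^k<\varepsilon$. In both cases it *stops*. We fix a rational $\varepsilon\in(0,1/4]$, for instance the value $10^{-4}$ used in [15].

Write $\xi_i=S(u_i)-3/2$. If $u_i\ge1$, then $\xi_i\le1/(2u_i)$ and $S(u_i)\le2$. In that case a step that preserves positivity at most doubles $x_i$ and $w_i$.

The first lemma tells us which coordinates stay away from the pole.

**Lemma 2.1:** *Let iterate $k$ be admissible, and let one of the two ratios in (1) lie in $[1/20,3/2]$. Then $x_i^{k+1},w_i^{k+1}>0$ and $u_i^{k+1}>1/(80(1-\vartheta))$.*

**Proof:** The other ratio is at least $\xi_i$, and $u_i^k\xi_i>1/4$. ∎

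We shall also use repeated columns as weights, in the spirit of [8]. Take a linear program with a rational strictly feasible pair $(x^0,w^0)$. Split each variable into at least two equal copies, their number being proportional to $x_i^0w_i^0$. Then scale the columns and the objective so that the starting point becomes $(e,e)$. By uniqueness of the step, the copies remain equal. In the original variables, the run is therefore given by (1) with
$$u_i^k=\frac{x_i^kw_i^k}{x_i^0w_i^0\,\eta_{k+1}}.\tag{2}$$

## 3. Construction of the linear program

A *counter machine* has finitely many states and nonnegative integer counters. Each rule leads from one state to another. It either tests whether a counter is zero or nonzero, or changes a counter by $-1$, $0$ or $1$. The machine is *deterministic* if two rules leaving the same state are always complementary tests of one counter. It is *reversible* if the same holds for two rules entering the same state. It *halts* when no rule applies.

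Morita [13] proved that every counter machine can be simulated by a deterministic reversible one. Hence halting from a given configuration is undecidable for these machines. From now on, "machine" means a deterministic reversible machine with an initial configuration.

A *program* has integer registers $\nu_a$ and a list of instructions, executed cyclically. One traversal of the list is a *pass*. An instruction consists of disjoint nonempty sets $P_0,P_1$ of *tested* registers and integer vectors $f_0,f_1$ that vanish on $P_0\cup P_1$. Its *outcome* is the index $o$ for which $\min_{a\in P_o}\nu_a$ is smaller, and it adds $f_o$ to $\nu$.

The next lemma replaces a machine by a program in which no outcome stays unused for long.

**Lemma 3.1:** *From a machine one can compute a program, an integer $B$, and two consecutive instructions, called the alarm, which test disjoint sets and add nothing. The alarm rings, meaning that both have outcome $1$ in some pass, if and only if the machine halts. Until then:*

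*(i) all registers are nonnegative, the two minima in each instruction differ, and the smaller is at most $B$;*

*(ii) every instruction has both outcomes in any three consecutive passes.*

**Proof:** First consider commands that test one variable for zero and, according to the result, add constants to other variables. A conjunction is tested by counting its violated conditions in a scratch variable, testing that variable, and undoing the count, as in [3].

Use variables for the counters, an indicator for each state, a flag for each rule, and a variable $H$ equal to the sum of the flags. One machine step consists of four stages:

1. Raise the flag of the applicable rule, if there is one.
2. Test $H=0$ twice. This is the alarm.
3. Test each flag, and execute its rule if it is raised.
4. Lower the flag of each rule whose target is the current state and whose test, if any, holds.

By reversibility, stage 4 lowers exactly the raised flag.

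Store a value $v$ as $B-1+2v$, and keep a constant register equal to $B$. A zero test places the variable in $P_1$ and the constant in $P_0$.

To obtain (ii), introduce mode variables $m_0,m_1,m_2$, initially $1,0,0$. Rotate them at the end of each pass through an empty scratch variable. A bit is moved from $X$ to an empty $X'$ by the two commands "if $X\ne0$, add $1$ to $X'$" and "if $X'\ne0$, subtract $1$ from $X$". Each of these tests has both outcomes in three passes.

Maintain registers $F_o=(B+1)(1-m_o)$ for $o=0,1$, and add $F_o$ to the set $P_o$ of every instruction in stages 1–4. In mode $o\in\{0,1\}$ these instructions all have outcome $o$. In mode $2$ they behave as before. The two forced passes add a fixed vector in total. We subtract it by one more instruction, which tests $m_1$ just before the rotation. For large $B$, all registers other than the $F_o$ stay positive, which gives (i).

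Finally, let the second alarm instruction use duplicates of its registers, with the roles of $F_0$ and $F_1$ exchanged. The forced passes then give the alarm outcomes $(0,1)$ and $(1,0)$. ∎

We now express the program as a sequence of greedy choices with multiplicative weights.

**Lemma 3.2:** *From a machine one can compute a positive rational matrix $K$, with columns $1,\dots,d$ (the letters) and a distinguished row $*$, a positive rational vector $\bar y^1$, a number $\alpha>0$ and an integer $P$, with the following property. There is a computable word $j_1,j_2,\dots$, which ends at some $j_{T+1}$ if the machine halts and is infinite ($T=\infty$) otherwise. With*
$$\tau_a^k=\frac{K_{a,j_{k+1}}}{K_{a,j_k}},\qquad \bar y_a^{k+1}=\Big(\frac32-\tau_a^k\Big)\bar y_a^k,\qquad \pi_a^k=\tau_a^k\bar y_a^k,$$
*it satisfies:*

*(a) $\tau_a^k\in[4/5,5/4]$, except that $\tau_*^T=25/16$;*

*(b) consecutive letters differ, and each $j_k$ with $k>P$ occurs among the $P$ preceding letters;*

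*(c) if $k<T$, $i\ne j_{k+2}$ and $\Delta_a=K_{a,j_{k+2}}-K_{ai}$, then*
$$\sum_a\Delta_a\pi_a^k\ \ge\ \alpha\sum_a|\Delta_a|\pi_a^k\ >0.$$

**Proof:** Put $Y_a^k=2^k\bar y_a^k$. In one step, $Y_a^kK_{a,j_k}^2$ is multiplied by
$$\tau^2(3-2\tau)\le1,\qquad \tau=\tau_a^k.\tag{3}$$
Successive entries $1,\tau,1$ in row $a$ multiply $Y_a$ by $\psi(\tau)=13-6(\tau+1/\tau)$.

Let $s=1.01$ and $\chi=\psi(s)=\psi(1/s)>0.9994$. Let $N$ be the number of registers, and let the integer $U\ge1$ bound the entries of all $f_o$ in absolute value. Take a rational $s'>s$ close to $s$, and an integer $R$ such that
$$\Lambda=(\psi(s)/\psi(s'))^R\in[20N,40N].$$

*Letters.* The letters are grouped into cyclically ordered *phases*. A *test phase* has two letters, one for each outcome of an instruction. Every other phase has one letter, and some of these phases are called *spacers*.

The cycle begins with two spacers. Each ordinary instruction contributes $2UR$ test phases and then $UR$ *filling phases*, each followed by a spacer. The alarm contributes two adjacent test phases and a spacer. The word runs through the phases, selects the outcomes of the program, and ends when the alarm rings. Lemma 3.1(ii) gives (b).

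*Register rows.* Each register $a$ has a row, equal to $1$ on spacers, and $\bar y_a^1=\Lambda^{-\nu_a}$. Its entries for an ordinary instruction are as follows.

- If $a\in P_o$, the entry in a test phase is $s$ on outcome $o$ and $1/s$ on the other outcome. In a filling phase it is $s'$.
- If $a$ is not tested, the entry on outcome $o$ is $s'$ in the first $(U+f_{o,a})R$ test phases. Its other entries in test and filling phases are $s$.

A register tested by the alarm has the entries $s,1/s$ in its own alarm phase, and $1$ in the other. The remaining registers have $1$ in the first alarm phase and $s$ in the second.

Thus an ordinary instruction multiplies $Y_a$ by $\chi^{3UR}\Lambda^{-U-f_{o,a}}$, and the alarm multiplies it by $\chi$. At the start of each instruction, or of the alarm, the $Y_a$ are therefore proportional to $\Lambda^{-\nu_a}$.

*The row $*$.* It equals $1$ on spacers and $6/5$ elsewhere, with three exceptions. It equals $4/5$ on outcome $1$ of the first alarm phase, and $1$ and $5/4$ on outcomes $0$ and $1$ of the second.

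Between successive nonadjacent spacers, (3) shows that $Y_*$ is multiplied by at most $0.9$. Every register is multiplied by more than $0.9$. Hence, if $\bar y_*^1$ is small, $Y_*$ is always negligible compared with every register.

*Control rows.* Each phase $q$ has a row, equal to $s$ on phases $q$ and $q+1$, and to $1$ elsewhere. On entering these phases its $Y$ is multiplied by $3-2s$. After leaving them, the total factor is $\chi$.

The *base value* of this row is $Y/(3-2s)$ during these two phases, and $Y$ otherwise. Start all base values at a large number $E$. At any time they lie in a common interval $[\chi E',E']$, where $E'$ decreases by the factor $\chi$ in each pass. All other rows decrease at least as fast from pass to pass.

Property (a) follows by inspection. To prove (c), let $q$ be the phase of $j_{k+1}$.

Suppose first that $i$ is not in phase $q+1$. The quotient of $2^k\pi^k$ by the base value is $s$ for control row $q$, $1$ for row $q+1$, $3-2s$ for row $q-1$, and at most $1$ for the others. Consider the sum of $2^k\pi^k$ over the two control rows covering a phase. For phase $q+1$ it is at least $\chi(1+s)E'>2.008E'$. For any other phase it is at most $2E'$. For large $E$ the other rows are negligible, and (c) follows.

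Suppose now that $i$ is the other letter of phase $q+1$. Then $\Delta_a=0$ on the control rows. Ratios between the $\pi_a^k$ agree, within a factor $5$, with the ratios between the $Y_a$ at the last spacer before this phase. During the test phases of an instruction, tested registers keep their mutual ratios, and untested registers can only lose weight relative to them.

Let $W>0$ be the term $\Delta_a\pi_a^k$ of a tested register of least value. By Lemma 3.1(i), the tested registers on the wrong side contribute at most $5NW/\Lambda\le W/4$ in absolute value. The untested registers contribute at most
$$5N\Lambda^B\,\frac{s'-s}{s-1/s}\,W,$$
which is at most $W/4$ when $s'$ is close to $s$. Row $*$ contributes at most $W/4$. So the negative terms amount to at most three quarters of the positive ones, which proves (c). ∎

By (a) and (3), there is a constant $C$ such that
$$C^{-1}4^{-k}\le\bar y_a^k\le C\,2^{-k}\qquad(1\le k\le T).\tag{4}$$

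Add a letter $0$ whose column in $K$ equals that of $j_2$. It serves only to start the process. Put $i_2=0$ and $i_k=j_k$ for $k\ne2$.

Take small rationals $\kappa,\delta>0$ and let $\gamma=\frac43+\kappa$. A rational $c=\frac23+2\kappa+O(\delta)$ will be fixed in Lemma 4.2. Our problem is
$$\min\ c\,x_0,\qquad \sum_{i=0}^dx_i=1,\quad z=Kx,\quad \zeta=1+\gamma\delta x_0,\quad x,z,\zeta\ge0.\tag{LP}$$
Denote the dual slacks of $z_a$ and $\zeta$ by $\delta y_a$ and $t/\delta$. Dual feasibility means that, for some real $\ell$,
$$w_i=\ell-\delta\sum_a(K_{ai}-1)y_a+\begin{cases}c-\gamma t,&i=0,\\0,&i\ge1.\end{cases}\tag{5}$$
We start from $x_i=\delta$ for all $i\ne j_1$, with $\ell=t=1$ and $y=2\bar y^1$.

Split and scale the variables as in Section 2. Then change the starting values of two copies of $z_*$, the *marked copies*, from $1,1$ to $0.95,1.05$. This preserves feasibility and $\eta_0=1$. The proximity measure of [15] is then $\sigma<0.04$, well below the threshold $1/10$ used there. We work in the variables of (LP) and use (2), treating the copies of $z_*$ as separate coordinates.

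## 4. Analysis of the runs

We choose $\kappa$ small, then $\delta$ small in terms of $\kappa$, and then $1-\vartheta$ small in terms of $\delta$. Constants in $O(\cdot)$ depend only on the data of Lemma 3.2. All constants and thresholds below can be computed from those data.

A superscript $+$ marks the next iterate, and $\rho_i=w_i^+/w_i$. The first lemma bounds a step without assuming that it is feasible.

**Lemma 4.1:** *Suppose an admissible iterate has $u\ge e$, $y_a=O(\ell)$, $t\le1$ and $w_0\ge1/4$. Then $\|x^+\|_1=O(1)$, $y_a^+=O(y_a)$ and $\ell^+\sum_ix_i/w_i=O(1)$.*

**Proof:** Let $X=1+\|x^+\|_1$. Equation (1) gives $y_a^+=O(Xy_a)$ and $t^+=O(1+\delta X)$. By (5), $\ell=O(w_i)$ for all letters. Hence (1) and (5) give
$$x_i^+=g_i-\ell^+x_i/w_i,\qquad \sum_i|g_i|=O(1+\delta X).$$
Summing, we get $\ell^+\sum_ix_i/w_i=\sum_ig_i-1$. Therefore $X\le2+2\sum_i|g_i|$, and so $X=O(1)$. ∎

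Next we bring the first iterate close to the pole.

**Lemma 4.2:** *One can choose $c$ and an open interval $J_1$ of update parameters, arbitrarily close to $1$ and with closure in $(0.9,1)$, such that iterate $1$ is critical on $J_1$. Only letter $0$ has $u<1$, and $u_0^1$ takes the values $1$ and $1/2$ at the two ends of $J_1$. All other coordinates have primal ratio $1+O(\delta)$ and dual ratio $\frac12+O(\delta)$.*

**Proof:** For the two marked copies, $S=\frac32+O(1-\vartheta)$. For all other coordinates, $S=2-h$ with $h=\vartheta/(1+\vartheta)$, which is of the same form. Thus the first iterate is a rational function of $(c,\vartheta)$ that extends smoothly to $\vartheta=1$, where $S=3/2$.

By Lemma 4.1, all ratios are bounded, so $x^1=x^0+O(\delta)$. It follows that $\ell$, $t$ and the $y_a$ are multiplied by $\frac12+O(\delta)$. This proves the last assertion. By (5), the primal ratio of letter $0$ is
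$$g(c,\vartheta)=1-\frac{hc}{1+c-\gamma}+O(\delta).$$

At $c=2(\gamma-1)$ and $\vartheta=1$, the leading term vanishes and has a nonzero derivative in $c$. So $g(\cdot,1)$ changes sign within $O(\delta)$ of this point, and we can take $c$ rational with $g(c,1)=-\beta$, where $\beta>0$ is as small as we wish.

The step depends linearly on the vector of values $S-2$. A change of size $1-\vartheta$ in its entries for the marked copies changes $g$ by $O(\delta(1-\vartheta))$, because $y_*$ enters (5) with the factor $\delta$. Consequently
$$g(c,\vartheta)=-\beta+\big(\tfrac12+O(\delta)\big)(1-\vartheta).$$

Now $u_0^1=g\rho_0/(1-\vartheta)^2$, with $\rho_0$ close to $3/2$. It is negative at $1-\vartheta=\beta$ and exceeds $1$ at $1-\vartheta=4\beta$. Continuity gives $J_1$, and Lemma 2.1 covers the other coordinates. ∎

The main lemma says that a run which stays critical must spell the word of Lemma 3.2. Put $\Gamma_k=\delta^26^{-k}$.

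**Lemma 4.3:** *Let $\vartheta\in J_1$ and $k\le T$, and suppose that iterates $1,\dots,k$ are critical. Then at iterate $k$:*

*(A) letter $i_{k+1}$ is the only coordinate with $u<1$;*

*(B) the marked copies have quotient $21/19+O(\kappa)$, and*
$$1-x_{i_k}=O(\kappa2^{-k}),\quad \ell=\tfrac13\big(\tfrac32\big)^k(1+O(\delta)),\quad y_a=\bar y_a^k(1+O(\kappa)),\quad t=\big(\tfrac12+O(\delta)\big)^k;$$

*(C) each letter $i\ge1$ other than $i_{k+1}$ has $x_i\ge\frac\delta2\Gamma_k^{k-l}$, where $l$ is the last time up to $k$ with $i_l=i$, or $l=1$ if there is none.*

*Furthermore:*

*(D) if iterate $k+1$ is admissible, then $\ell^+/\ell\in[1/20,2]$. If also $k=T$, then only copies of $z_*$ can have $u^+<1$, and the quotient of the marked copies is still at least $1.1$.*

**Proof:** Lemma 4.2 gives (A)–(C) for $k=1$. Assume them at time $k$, and let the next iterate be admissible. Write $j=i_k$ and $p=i_{k+1}$, and let $q=i_{k+2}$ if $k<T$.

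*Step 1: bounds for any admissible step.* All variables other than $x_p,w_p$ at most double. Hence $x^+$ is within $O(\kappa)$ of the edge joining vertices $j$ and $p$. By (4) and (5), at both times,
$$w_i=\ell+O(\delta2^{-k})\qquad(i\ge1).\tag{6}$$

From $\xi\le1/(2u)$ and (2), we have $x_iw_i\xi_i=O(\eta_{k+1})$ for the letters $i\ne p$. Similarly, $\xi=O(4^k\eta_{k+1})=O(\delta2^{-k})$ for $\zeta$ and all copies of the $z_a$. In particular, $t^+/t=\frac12+O(\delta)$.

By (C) and Lemma 3.2(b), $x_q\ge\frac\delta2\Gamma_k^P$. For small $1-\vartheta$, uniformly in $k$, we therefore have
$$\xi_q=O\big((1-\vartheta)^{k+1}\delta^{-1}\Gamma_k^{-P}\big)\le\Gamma_k.\tag{7}$$
Positivity of $x_j^+$, or of $x_q^+$ when $k=2$, now gives
$$\ell^+\le\tfrac32\ell+O(\delta2^{-k}).\tag{8}$$

Since $x_j^+\le1$, we have $\rho_j\ge\frac12-O(\kappa)$. For $k\ne2$, the same bound holds for $\ell^+/\ell$. For $k=2$ we have $\ell=\frac34$, $w_0=\frac{13}{12}$ and $w_0^+=\ell^++\frac12$, up to $O(\kappa)$. This gives $\ell^+/\ell\ge\frac1{18}-O(\kappa)$. In all cases, every letter has $\rho_i\ge1/20$.

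*Step 2: coordinates that avoid the pole.* By (5),
$$\tfrac32w_0-w_0^+=\big(\tfrac32\ell-\ell^+\big)+\tfrac c2-\gamma t+O(\delta).\tag{9}$$
The quantity $\frac c2-\gamma t$ equals $\frac34\kappa+O(\delta)$ for $k=2$ and is larger afterwards. So (8) gives $\rho_0\le3/2$ for $k\ge2$, and Lemma 2.1 applies to letter $0$. By Lemma 3.2(a), it also applies to $\zeta$ and all $z_a$, except $z_*$ when $k=T$.

Letter $p$ has $S>2$. If $\rho_p\le1.6$, its primal ratio is at least $0.4$, so $u_p^+>1$. By (6) and (8), $\rho_p>1.6$ is possible only for $k=1$. In that case $w_0=\frac12$ and $w_0^+=\ell^++\frac13$, up to $O(\kappa)$, so $\ell^+/\ell>0.9$. Then $x_0^+>1/3$, and again $u_p^+>1$.

Suppose $k=T$. The copies of $z_*$ have primal ratios $1+\frac9{16}x_p^++O(\kappa)$, so the marked quotient stays above $1.1$. Positivity of $y_*^+$ forces $x_p^+\le\frac89+O(\kappa)$. Hence $x_j^+\ge\frac19-O(\kappa)$ and $\ell^+/\ell<1.4$. Lemma 2.1 applies to all remaining letters. This proves (D).

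*Step 3: a critical step reaches vertex $p$.* Let $k<T$, and let iterate $k+1$ be critical. By Step 2 and Lemma 2.1, some letter $i\ge1$ with $i\ne p$ has $\rho_i>3/2$. Together with (6) and (8), this yields
$$\ell^+=\tfrac32\ell+O(\delta2^{-k}).$$

Since $x_i^+=x_i(\frac32+\xi_i-\rho_i)$, all letters $i\ge1$ other than $p$ have $x_i^+=O(\delta2^{-k})$. By (9), $x_0^3=O(\kappa)$, and later $x_0^+=O(x_0/\ell+\eta_{k+1})$. As $\ell$ grows geometrically, $x_0^+=O(\kappa2^{-k})$ for all $k\ge2$. Thus $1-x_p^+=O(\kappa2^{-k})$, and
$$y_a^+/y_a=\tfrac32-\tau_a^k+O(\kappa2^{-k}).$$
The primal ratios of the marked copies differ by $O(\delta2^{-k})$.

These errors are summable in $k$. Their constants use the estimates for $\ell$ and $y$ in (B) only up to a factor $2$, so they do not grow during the induction. This proves (B) at time $k+1$.

*Step 4: the next letter is $q$.* Let $i\ge1$ and $i\ne p,q$. By (5), Step 3 and Lemma 3.2(c),
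$$w_q(\rho_q-\rho_i)=\delta\sum_a\Delta_a(\rho_iy_a-y_a^+)=\delta\sum_a\Delta_a\pi_a^k\big(1+O(\kappa)\big)\ge\frac{\alpha\delta}2\sum_a|\Delta_a|\pi_a^k.$$
By (4) and (B), it follows that $\rho_q-\rho_i\ge2\Gamma_k$. Positivity of $x_q^+$ and (7) give $\rho_q<\frac32+\Gamma_k$. Therefore $\rho_i<\frac32-\Gamma_k$.

Hence $x_i^+\ge\Gamma_kx_i$, which proves (C). Also $u_i^+>1$ by Lemma 2.1. The only coordinate left is $q$, which proves (A). ∎

The following lemma shows that a run cannot resume the computation once it has left it.

**Lemma 4.4:** *One can compute $k_0$ with the following property. Let $\vartheta\in J_1$ and $k_0\le k\le T$. Suppose that iterates $1,\dots,k$ are critical and iterate $k+1$ is admissible.*

*(i) If $k<T$ and iterate $k+1$ is not critical, the run terminates within $2k$ iterations.*

*(ii) If $k=T$, the run stops within $2k$ iterations.*

**Proof:** Here the instance is fixed, and $o(1)$ denotes a quantity exponentially small in $k$. In case (ii) we may assume that no breakdown occurs.

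At time $k+1$, $x_0$ and the $y_a$ are $O(2^{-k})$, and $\ell$ has order $(3/2)^k$. We show by induction that, during the next $\lceil0.7k\rceil$ steps:

- $\ell^+/\ell\in[0.49,0.51]$;
- all coordinates have $u\ge1$, except possibly the copies of $z_*$ in case (ii);
- $x_0$ and the $y_a$ at most double in each step, except that $y_*$ may grow by a factor $7$ in the first.

Since $(2/0.49)^{0.7}<3$, these statements keep $x_0$, $y_a$ and $y_a/\ell$ at $o(1)$.

We first check that $y_a^+=O(y_a)$ and $\ell^+=O(\ell)$. In case (i), this is Lemma 4.1. In case (ii) it follows from positivity, provided that some copy of $z_*$ is away from the pole. In the first step, the larger marked copy has $u>0.55$ by (D), so $y_*^+\le S(0.55)y_*<7y_*$. In later steps some copy has $u\ge1$, as shown below.

Now $\rho_i=\ell^+/\ell+o(1)$ for $i\ge1$, and $\rho_0=O(1)$. Summing (1) over the letters with weights $x_i$ gives
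$$\sum_ix_i\rho_i=\tfrac12+\sum_ix_i\xi_i=\tfrac12+o(1).$$
Hence $\ell^+/\ell=\frac12+o(1)$ and $x^+=x+o(1)$. By (5), $\rho_0\in[0.4,1.1]$. Lemma 2.1 gives positivity and $u^+>1$ for the letters, for $\zeta$, and for the $z_a$ with $a\ne *$.

In case (i), the copies of $z_*$ have large $u$ and therefore nearly equal primal ratios. So Lemma 2.1 covers them too.

In case (ii), some copy has primal ratio at most $1+o(1)$, so $y_*^+\ge0.4y_*$. The average of $u$ over the copies is thus multiplied by at least $0.3/(1-\vartheta)$, and some copy has $u^+\ge1$. This completes the induction.

At the end, $\ell=O\big((1.5\cdot0.51^{0.7})^k\big)=o(1)$, and $x_0$, $y_a$, $t$ are $o(1)$ as well. For large $k$ the gap is below $\varepsilon$. ∎

It remains to show that critical runs exist.

**Lemma 4.5:** *For every finite $k\le T$ one can compute an open interval $J_k$, with algebraic ends, on which iterates $1,\dots,k$ are critical. At its two ends, $\min_iu_i^k$ equals $1$ and $1/2$. Moreover, $\overline{J_{k+1}}\subset J_k$ for $k<T$.*

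**Proof:** Suppose that $J_k$ is given and $k<T$.

At the end where the minimum is $1$, estimate (B) holds by continuity, and Lemma 4.1 applies. All ratios are bounded, so $x^+=x+O(\kappa)$ and $\rho_{i_k}=\frac12+O(\kappa)$. Up to $O(\kappa)$, the quotient $\ell^+/\ell$ is then $\frac1{18}$ for $k=2$ and $\frac12$ otherwise. By (5), $\rho_0\in[0.4,1.2]$. Lemma 2.1 shows that the next iterate is positive, with $u^+>e$.

Near the other end, $S(u_{i_{k+1}})$ tends to infinity, while iterate $k$ tends to a positive point. If the next iterate were positive, it would be bounded. Indeed, $x^+$ would lie in the simplex, the other coordinates would at most double, and (5) would bound $w_{i_{k+1}}^+$. This contradicts (1).

Move from the first end towards the second. Before positivity is lost, $\min_iu_i^{k+1}$ reaches $1/2$. Take the first point where this happens and the last earlier point where the minimum equals $1$. These two points bound $J_{k+1}$. The iterates are rational functions of $\vartheta$ over $\mathbb Q$, so both points can be computed. ∎

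**Theorem 4.1:** *Fix a rational $\varepsilon\in(0,1/4]$. There is an algorithm which, given a machine, either correctly reports that it halts or produces*

- *a rational linear program,*
- *a strictly feasible starting point with $w^0=e$ and $x^0=(0.95,1.05,1,\dots,1)^T$, and*
- *a rational closed interval $I\subset(0.9,1)$,*

*with the following properties.*

*(i) If the machine does not halt, then for some real $\vartheta\in I$ the run never stops, and its duality gap is $\Theta((3/2)^k)$. There are also rational $\vartheta\in I$ whose runs terminate after arbitrarily many iterations.*

*(ii) If the machine halts, then every run with $\vartheta\in I$ stops within $2T$ iterations, where $T$ is as in Lemma 3.2. For some rational $\vartheta\in I$, the run terminates after at least $T$ iterations.*

*Consequently, it is undecidable whether the algorithm of [15] stops for all $\vartheta\in I$. It is also undecidable whether its number of iterations is bounded over the rational $\vartheta\in I$. On the inputs where this number is bounded, no computable function of the input bounds it.*

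**Proof:** Construct (LP) and $k_0$, and generate the word up to length $k_0+3$. If it ends by then, report that the machine halts. Otherwise choose $I$ with $\overline{J_{k_0+1}}\subset I\subset J_{k_0}$.

At a critical iterate $k\le T$, (B) shows that each copy of letter $i_k$ has product greater than $1/4$. So the run does not terminate there.

For finite $k$ with $k_0<k\le T$, consider the end of $J_k$ where $\min_i u_i^k=1$. By Lemma 4.4(i), its run terminates, and it takes at least $k$ iterations. By continuity, the same holds for nearby rational parameters in $I$.

If $T=\infty$, the nested intervals $J_k$ have a common point. All iterates of its run are critical, and (B) gives the growth of the gap.

If $T<\infty$ and $\vartheta\in I$, take the largest $k\le T$ such that iterates $1,\dots,k$ are critical. Then $k\ge k_0$. Either the next iterate is inadmissible, or Lemma 4.4 applies. This proves (i) and (ii), and the undecidability follows from [13].

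Finally, a computable iteration bound would bound $T$ whenever $T$ is finite. Generating the word up to that length would then decide halting. ∎

## 5. An example with variable size

Theorem 4.1 uses parameters close to $1$. Divergence alone occurs for every $\vartheta$, already on very well conditioned problems.

**Theorem 5.1:** *Let $0<\vartheta<1$ and $n\ge1+10^4/\vartheta^2$. There is a real symmetric matrix $G$, with eigenvalues in $[0.9,1.1]$, such that the run on*
$$\min\ \tfrac12x^TGx+(e-Ge)^Tx,\qquad x\ge0,$$
*from $x^0=w^0=e$ has only admissible iterates, and $(x^k)^Tw^k\ge0.4\cdot36^{k-1}$ for all $k\ge1$.*

**Proof:** Put $N=n-1$ and $h=\vartheta/(1+\vartheta)$. Let $\beta\in[1/h,5/h]$, so that $\beta>2$ and $\beta^2/N\le0.01$. Let $G$ have unit diagonal, $G_{1i}=G_{i1}=\beta/N$ for $i\ge2$, and zeros elsewhere. Its eigenvalues are $1$ and $1\pm\beta/\sqrt N$.

Coordinates $2,\dots,n$ remain equal. So there are two groups of coordinates, related by
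$$w_1-x_1=\beta(x_2-1),\qquad w_2-x_2=\frac\beta N(x_1-1).\tag{10}$$
Given $a=(a_k)_{k\ge1}\in[\frac12,\frac34]^{\mathbb N}$, we construct $\beta$ and a sequence of positive solutions of (10). At time $k\ge1$, one group is *low* and has $u=a_k$. The other is *high*: it has $u\ge1$, $x=H_k\ge0.7$ and $w/x\in[0.9,1.1]$.

The first Newton step gives $x_1+w_1=2-h$ and
$$x_1-w_1=D(\beta):=h\beta\,\frac{2-\beta/N}{4-\beta^2/N}\in[0.49h\beta,\ 0.51h\beta].$$
The condition $u_1^1=a_1$ reads $D^2=(2-h)^2-4a_1(1-\vartheta)^2$, which requires a value of $D$ in $[3/4,2]$. Since $D$ is increasing, this determines $\beta\in[1/h,5/h]$ continuously. Both $x_2$ and $w_2$ lie in $[1-0.51h,1-0.49h]$, so the second group is high.

To continue, apply (1) to the high group and require that it become low. Its two ratios must have sum $S=S(u)$ and product $(1-\vartheta)a_{k+1}/u$. Since
$$uS^2-4=\frac{(u-1)^2(9u-4)}{(2u-1)^2}\ge0,$$
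this product is at most $3S^2/16$. Take the smaller root as the primal ratio. It is at most $S/4$, and the dual ratio is at least $3S/4$. Hence
$$x^+\le H_k/2,\qquad g:=w^+-x^+\ge0.6H_k,\qquad |x^+-1|\le3g.$$

Equations (10) now determine the values $x',w'$ of the other group. We get $x'=1+Ng/\beta$ or $x'=1+g/\beta$, alternately, and $|w'-x'|\le3(\beta^2/N)x'\le0.03x'$. Thus
$$H_2\ge84,\qquad H_{k+2}\ge0.36\,\frac N{\beta^2}H_k\ge36H_k,$$
and the other group is high.

Only equation (1) for the low group remains to be satisfied. The sum $s_k$ of its two ratios is at least $42$, so $a_k'=S^{-1}(s_k)$ lies in $(\frac12,\frac34)$. Each $a_k'$ depends continuously on finitely many entries of $a$. By Schauder's theorem [4], the continuous map $a\mapsto a'$ of the Hilbert cube into itself has a fixed point. For this point, the constructed sequence is an admissible run. Its gap is at least $0.9H_k^2\ge0.4\cdot36^{k-1}$. ∎

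**Comment 1:** By [15, Theorem 4.1], the run from $(e,e)$ converges for $\vartheta=1/(12\sqrt n)$. Theorem 5.1 shows that the order $1/\sqrt n$ cannot be improved, even under the extra assumption that every iterate is admissible. By continuity, rational values close to $\beta$ give arbitrarily long admissible runs, with $n$, $\vartheta$ and $\varepsilon$ fixed.

**Comment 2:** Both constructions require exact arithmetic and a finely tuned real number, namely $\vartheta$ in Theorem 4.1 and $\beta$ in Theorem 5.1. They limit what can be proved about large updates and say nothing about typical numerical behavior. In Theorem 4.1, the dimension and the interval depend on the machine, and the interval is very short and very close to $1$.

## 6. Conclusion

The convergence theorem of [15] does not extend beyond updates of order $1/\sqrt n$, even for runs that stay strictly feasible and inside the domain of the direction. For an interval of large updates given as input, no algorithm decides whether all runs stop, already in linear programming. We leave open whether stopping is decidable for a single rational $\vartheta$, and whether a similar undecidability result holds for directions without a pole.
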